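# Spurious spectral peaks in misspecified synthetic likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a first-order moving average with unit innovation variance is fitted to uncorrelated data by Bayesian synthetic likelihood, the posterior has been seen to split in two as the variance of the data falls through one half. We ask how much misspecification is tolerated when the model has order $q$. Locally the answer is exactly one half, for every order. Globally the tolerance vanishes as $q$ grows, and there is a sharp transition. With the autocovariances at lags $0,\dots,q$ as summaries, it occurs when the log ratio of the assumed to the true innovation variance reaches $\tfrac32(4\pi q)^{-1/3}$. Below this level the posterior recovers the dependence structure of the data. Above it, the posterior selects models whose lag-one autocorrelation tends to $\pm1$ and whose variance, for a fixed level of misspecification, is exponentially large in $\sqrt q$. The constants are explicit and are the same for all data with a positive Lipschitz spectral density. The main tool is an asymptotically sharp Remez-type inequality that bounds a trigonometric polynomial through the number of large eigenvalues of its Toeplitz matrix.

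**Keywords.** Synthetic likelihood. Model misspecification. Pseudo-true value. Phase transition. Remez inequality.

## 1 Introduction

Bayesian synthetic likelihood (BSL) replaces an intractable likelihood by a Gaussian density for a vector of summaries, with mean and variance taken from the assumed model (Wood, 2010; Price et al., 2018). If the model can reproduce the limit of the observed summaries, the posterior behaves regularly (Frazier et al., 2023). If it cannot, the posterior may favor parameters at which the summaries are highly variable over parameters at which they are close to the data.

Frazier and Drovandi (2021) observed this in a moving average model. Frazier, Nott and Drovandi (2021), hereafter FND, then studied the shape of the posterior near each mode of the limit criterion. Their example has become a test case for robust simulation-based inference; see Kelly et al. (2024) and the review of Kelly et al. (2025). This theory takes the modes as given. It does not say how much misspecification is needed before a spurious mode dominates, or how poor that mode can be.

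Related effects are known in moment-based estimation. Pseudo-true values depend on the weight matrix (Hall and Inoue, 2003), parameter-dependent weights can produce extreme estimates (Hansen et al., 1996), and adversarially chosen moments can make any parameter pseudo-true (Andrews and Sanders, 2026). We know of no result that locates the breakdown of synthetic likelihood for a standard family with its standard summaries.

This paper makes three contributions, all for moving average models with autocovariance summaries. First, we show that the local stability of the correct mode is governed by a constant that depends on neither the order of the model nor the number of summaries. Second, and mainly, we find the sharp level of misspecification at which this mode loses globally. That level tends to zero as the order grows. Third, we describe the mode that replaces it, which has a single enormous spectral peak with no counterpart in the data. Our question comes from a numerical observation in FND.

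### Running example: moving average model of order $q$

The assumed model is
$$y_t=e_t+\theta_1e_{t-1}+\dots+\theta_qe_{t-q},\tag{1}$$
with $e_t$ independent standard normal. The summaries are $S_n=(\hat\gamma_0,\dots,\hat\gamma_K)^\top$, where $\hat\gamma_k=n^{-1}\sum_{t>k}y_ty_{t-k}$ and $K\ge q$.

FND take $q=K=1$ and draw the data from a stochastic volatility model, so the data are uncorrelated with some variance $c<1$. No $\theta$ matches this variance, and the natural fit is $\theta=0$. In their Appendix E.3, plots of the limit criterion show two modes at $c=0.499$ and no visible gap at $c=0.500$.

Why one half, and does this generous margin survive in a richer model? We show that $\theta=0$ is a strict local mode for all $q$ whenever $c>1/2$. However, for $K=q$ large, it is the global mode when $1-c$ is below about $0.645\,q^{-1/3}$, and not when $1-c$ is above that level. For fixed $c<1$, the variance of the fitted model is then
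$$\exp\big[\{1.989\ldots+o(1)\}\sqrt{q\log(1/c)}\,\big],$$
although the sample variance is one of the summaries being matched.

Section 2 puts the criterion in spectral form and treats fixed $q$. Section 3 gives the main results, and Section 4 concludes. Proofs are in the appendices.

## 2 Synthetic likelihood in moving average models

Write $\langle F\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}F(\omega)\,d\omega$ and $\|F\|_2^2=\langle |F|^2\rangle$. Let $\theta(z)=1+\theta_1z+\dots+\theta_qz^q$ and $f_\theta(\omega)=|\theta(e^{i\omega})|^2$. The parameter space $\Theta_q$ consists of those $\theta$ for which $\theta(z)$ has no zero in $|z|<1$, so that $\Theta_1=[-1,1]$. By the Fejér–Riesz theorem and Jensen's formula, the $f_\theta$ are exactly the even nonnegative trigonometric polynomials of degree at most $q$ with
$$\langle\log f_\theta\rangle=0.\tag{2}$$

The limiting mean and scaled covariance of the simulated summaries are
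$$b_k(\theta)=\langle f_\theta\cos k\omega\rangle,\qquad \Sigma_{jk}(\theta)=2\langle f_\theta^2\cos j\omega\cos k\omega\rangle\qquad(0\le j,k\le K).$$
Thus $b_0(\theta)$ is the variance of the model and $b_1(\theta)/b_0(\theta)$ is its lag-one autocorrelation. Let $\Pi(\cdot\mid S_n)$ be the posterior formed from the uniform prior on $\Theta_q$ and the synthetic likelihood $N\{S_n;b(\theta),\Sigma(\theta)/n\}$.

### 2.1 The limit criterion

Let $\mathcal T_K$ be the real trigonometric polynomials of degree at most $K$. For an even function $g$, let $s_g$ have entries $\langle g\cos k\omega\rangle$, $0\le k\le K$, and define
$$D(\theta;g)=2\{b(\theta)-s_g\}^\top\Sigma(\theta)^{-1}\{b(\theta)-s_g\}
=\sup_{h\in\mathcal T_K}\big\{2\langle h(f_\theta-g)\rangle-\langle h^2f_\theta^2\rangle\big\}.\tag{3}$$
The second equality is the variational formula for a quadratic form. Sine terms in $h$ can only lower the expression, because $f_\theta$ and $g$ are even.

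Suppose the data have autocovariances $\langle f_\bullet\cos k\omega\rangle$. Put $D(\theta)=D(\theta;f_\bullet)$ and $\Theta_{\min}=\arg\min_{\Theta_q}D$. The matrix $\Sigma(\theta)$ is continuous and positive-definite on the compact set $\Theta_q$. Hence, for fixed $q$ and $K$ and consistent summaries, $n^{-1}$ times the log synthetic likelihood converges uniformly to $-D/4$, and the posterior concentrates on $\Theta_{\min}$. The same holds if the finite-sample mean and covariance are used. The elements of $\Theta_{\min}$ are therefore the pseudo-true values.

If $f_\theta>0$, then (3) says that $D(\theta)$ is the squared norm of the projection of $1-f_\bullet/f_\theta$ onto $f_\theta\mathcal T_K$. In particular,
$$D(\theta)\le\langle(1-e^{-u})^2\rangle,\qquad u=\log(f_\theta/f_\bullet).\tag{4}$$
The right side is a spectral contrast of the kind studied by Taniguchi (1987). The loss $(1-e^{-u})^2$ has an inflection point at $u=\log2$, and it stays bounded as $u\to\infty$. The first property determines the local behavior of BSL and the second its global behavior.

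### 2.2 The threshold one half

**Theorem 1 (Local threshold).** *Let $f_\bullet\equiv c\in(0,1)$ and fix $K\ge q\ge1$.*

1. *As $\theta\to0$, $D(\theta)=(1-c)^2+2c(2c-1)\|\theta\|^2+O(\|\theta\|^3)$.*
2. *If $q=K=1$, then $\Theta_{\min}=\{0\}$ if and only if $c\ge1/2$.*
3. *If $q\ge2$, there is $c_1>1/2$ such that, for $1/2<c<c_1$, the origin is a strict local minimizer of $D$ but is not in $\Theta_{\min}$.*

The value seen by FND is therefore exact. The agreement of the local and global thresholds, however, is special to $q=1$.

## 3 Asymptotic behavior as the order grows

Limits are now taken as $q\to\infty$. We write $a_q\sim d_q$ if $a_q/d_q\to1$, and $C$ denotes a positive constant that may change between uses.

**Assumption 1.** $K\ge q$ and $K/q\to\kappa\in[1,\infty)$.

**Assumption 2.** $f_\bullet=e^{-\epsilon}f_0$, where $f_0$ is a fixed even, positive, Lipschitz function on the circle with $\langle\log f_0\rangle=0$, and $\epsilon=\epsilon_q>0$ is bounded.

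**Remark 1.** By the Kolmogorov–Szegő formula, the data have innovation variance $e^{-\epsilon}$, whereas the model assumes the value one. The running example has $f_0\equiv1$ and $\epsilon=\log(1/c)$. Let $\theta^0(z)=1+\sum_{k\ge1}\theta^0_kz^k$ be the outer function with $|\theta^0|^2=f_0$ on the circle. Its coefficients are the Wold coefficients of the data, and they are the natural target of inference. We compare $\theta$ with $\theta^0$ in $\ell^2$, padding $\theta$ with zeros.

Define
$$\psi=\frac{\pi}{2(1+\kappa)},\qquad \zeta=\frac{\pi^2}{4}\,\frac{\tan\psi}{\psi},\qquad \eta=\frac{2\operatorname{arsinh}(\tan\psi)}{\sqrt{\psi\tan\psi}},$$
and the critical level
$$\epsilon_q^*=\tfrac32\,(4\zeta q)^{-1/3}.\tag{5}$$

### 3.1 Below the critical level

**Theorem 2 (Recovery).** *Suppose that Assumptions 1 and 2 hold and $\limsup\epsilon/\epsilon_q^*<1$. Then $\sup_{\theta\in\Theta_{\min}}\|\theta-\theta^0\|\to0$. If $f_0\equiv1$, then $\Theta_{\min}=\{0\}$ for all large $q$.*

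### 3.2 Above the critical level

For $\tau\in(1,\infty]$, let $\lambda=\lambda(\tau)$ be the root in $(2/3,1]$ of
$$\lambda(1-\lambda)^2=\frac{2}{27\tau^3}.\tag{6}$$
In the next theorem, any fixed $\epsilon>0$ corresponds to $\tau=\infty$ and $\lambda=1$.

**Theorem 3 (Spurious peak).** *Suppose that Assumptions 1 and 2 hold and $\epsilon/\epsilon_q^*\to\tau\in(1,\infty]$. Then*
$$\min_{\Theta_q}D\sim\sqrt{\frac{\lambda\epsilon}{\zeta q}}+(1-\lambda)^2\epsilon^2,\tag{7}$$
*and, uniformly over $\theta\in\Theta_{\min}$,*
$$\log b_0(\theta)\sim\eta\sqrt{\lambda\epsilon q},\qquad \frac{|b_1(\theta)|}{b_0(\theta)}\to1.\tag{8}$$

The transition is a jump. Just below $\epsilon_q^*$ the fitted variance is bounded, and just above it the logarithm of that variance is already of order $q^{1/3}$. Almost all of the fitted spectral mass then lies near frequency $0$, or almost all lies near $\pi$.

For uncorrelated data, the map $\theta_k\mapsto(-1)^k\theta_k$ preserves $D$ and changes the sign of $b_1$. Both kinds of peak then occur, and the limit criterion has at least two global modes.

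**Remark 2.** The mechanism can be described informally. By (2), the log ratio $u$ in (4) must average $\epsilon$. Spreading this evenly over frequencies costs about $\epsilon^2$. Since the loss is bounded, a narrow peak is cheap however high it is, and only the degree $q$ limits its height. The best peak of cost $a$ contributes $\zeta qa^2$ to $\langle u\rangle$. Placing a fraction $\lambda$ of $\epsilon$ in the peak therefore costs the right side of (7), and minimizing over $\lambda$ gives (5) and (6).

Localization under a bounded loss is familiar from models of fracture (Truskinovsky, 1996). The final scalar minimization, including the jump to $\lambda=2/3$, is the one found by Biskup, Chayes and Kotecký (2002) for droplet formation in two dimensions. Our work lies in reducing (3) to that problem and in finding $\zeta$.

**Remark 3.** Additional summaries barely help. As $\kappa$ runs from $1$ to $\infty$, the constant $q^{1/3}\epsilon_q^*$ increases only from $0.645$ to $0.699$. At these two ends $\eta$ equals $1.989$ and $2$.

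**Remark 4.** The quantity by which FND define misspecification equals $\min D/2$. For fixed $\epsilon$, (7) shows that it tends to zero, while (8) shows that the Euclidean distance between the fitted and observed summaries diverges.

The failure is due to the weighting by $\Sigma(\theta)^{-1}$. In the running example, $\|b(\theta)-s_{f_\bullet}\|\ge1-c+\|\theta\|^2$, with equality at the origin. The pseudo-true value is therefore $0$, for every $q$, both for Euclidean approximate Bayesian computation (Frazier et al., 2020) and for the fixed-covariance procedure of FND. The Gaussian likelihood criterion $\langle\log f_\theta+c/f_\theta\rangle$ is also minimized at $0$.

### 3.3 Posterior concentration

The same transition holds for the posterior when $q$ and $n$ grow together.

**Assumption 3.** The data are stationary with mean zero and spectral density $f_\bullet$, $\max_{k\le K}\operatorname{var}(\hat\gamma_k)\le C/n$, and $n/q^4\to\infty$.

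The variance bound holds for rescalings of a fixed stochastic volatility process. There the products $y_ty_{t-k}$ are uncorrelated over $t$ for $k\ge1$, and $y_t^2$ has summable autocovariances.

**Theorem 4 (Posterior transition).** *Suppose that Assumptions 1–3 hold, and fix $\delta>0$. If $\limsup\epsilon/\epsilon_q^*<1$, then $\Pi(\|\theta-\theta^0\|\le\delta\mid S_n)\to1$ in probability. If $\epsilon/\epsilon_q^*\to\tau\in(1,\infty]$, then in probability*
$$\Pi\left(\left|\frac{\log b_0(\theta)}{\eta\sqrt{\lambda\epsilon q}}-1\right|\le\delta,\ \ \frac{|b_1(\theta)|}{b_0(\theta)}\ge1-\delta\ \middle|\ S_n\right)\to1.$$

**Remark 5.** The moments $b(\theta)$ and $\Sigma(\theta)/n$ are exact when the simulated series and its autocovariances are computed circularly and $n>2(K+q)$. Otherwise there are end effects. These do not alter $\Theta_{\min}$, and so do not affect Theorems 1–3. They grow with $b_0(\theta)$, however, and Theorem 4 makes no claim about a likelihood that includes them. We also do not treat Monte Carlo estimation of the moments.

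## 4 Discussion

In the first-order example, synthetic likelihood tolerates an innovation variance that is too large by a factor of two. At high order it tolerates no fixed overstatement. The origin remains a well-curved local mode for uncorrelated data with $c>1/2$, so an analysis of the score and Hessian there gives no warning. The minimized discrepancy gives none either, since it improves as the spurious peak grows.

Our results concern one family and one incompatibility, which would disappear if the innovation variance were unrestricted. It would be useful to know whether other rich models can similarly absorb a mismatch by inflating the variance of a small fraction of the directions in summary space. The width of the critical window around $\epsilon_q^*$ is also open.

## References

Andrews, I. and Sanders, B. (2026). The incredible flexibility of moment matching. Working paper.

Baernstein, A. and Taylor, B. A. (1976). Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Math. J.* 43, 245–268.

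Biskup, M., Chayes, L. and Kotecký, R. (2002). On the formation/dissolution of equilibrium droplets. *Europhys. Lett.* 60, 21–27.

Frazier, D. T. and Drovandi, C. (2021). Robust approximate Bayesian inference with synthetic likelihood. *J. Comput. Graph. Statist.* 30, 958–976.

Frazier, D. T., Nott, D. J. and Drovandi, C. (2021). Synthetic likelihood in misspecified models. arXiv:2104.03436.

Frazier, D. T., Nott, D. J., Drovandi, C. and Kohn, R. (2023). Bayesian inference using synthetic likelihood: asymptotics and adjustments. *J. Amer. Statist. Assoc.* 118, 2821–2832.

Frazier, D. T., Robert, C. P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. *J. R. Stat. Soc. B* 82, 421–444.

Hall, A. R. and Inoue, A. (2003). The large sample behaviour of the generalized method of moments estimator in misspecified models. *J. Econometrics* 114, 361–394.

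Hansen, L. P., Heaton, J. and Yaron, A. (1996). Finite-sample properties of some alternative GMM estimators. *J. Bus. Econom. Statist.* 14, 262–280.

Kelly, R. P., Nott, D. J., Frazier, D. T., Warne, D. J. and Drovandi, C. (2024). Misspecification-robust sequential neural likelihood for simulation-based inference. *Trans. Mach. Learn. Res.*

Kelly, R. P., Warne, D. J., Frazier, D. T., Nott, D. J., Gutmann, M. U. and Drovandi, C. (2025). Simulation-based Bayesian inference under model misspecification. arXiv:2503.12315.

Price, L. F., Drovandi, C. C., Lee, A. and Nott, D. J. (2018). Bayesian synthetic likelihood. *J. Comput. Graph. Statist.* 27, 1–11.

Ryff, J. V. (1970). Measure preserving transformations and rearrangements. *J. Math. Anal. Appl.* 31, 449–458.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1.* American Mathematical Society.

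Talenti, G. (1976). Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa* 3, 697–718.

Taniguchi, M. (1987). Minimum contrast estimation for spectral densities of stationary processes. *J. R. Stat. Soc. B* 49, 315–325.

Tikhonov, S. and Yuditskii, P. (2020). Sharp Remez inequality. *Constr. Approx.* 52, 233–246.

Truskinovsky, L. (1996). Fracture as a phase transition. In *Contemporary Research in the Mechanics and Mathematics of Materials.* CIMNE.

Wood, S. N. (2010). Statistical inference for noisy nonlinear ecological dynamic systems. *Nature* 466, 1102–1104.

## Appendix A. Proofs of main results

### Proof of Theorem 1

Write $f=f_\theta$. The polynomial $h=1-c+(2c-1)(f-1)$ lies in $\mathcal T_K$, and $hf=1-c/f+O(\|\theta\|^2)$ uniformly. The projection form of (3) therefore gives
$$D(\theta)=\langle\phi(\log f)\rangle+O(\|\theta\|^4),\qquad \phi(u)=(1-ce^{-u})^2.$$
Now $\phi''(0)=2c(2c-1)$, $\langle\log f\rangle=0$, and $\log f=2\sum_k\theta_k\cos k\omega+O(\|\theta\|^2)$. Part 1 follows.

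At $c=1/2$ we have $\phi''(0)=0$ and $\phi'''(0)=-1$. Since $\langle(2\cos\omega+2\cos2\omega)^3\rangle=6$, it follows that $D(s,s,0,\dots,0)=1/4-s^3+O(s^4)$. Fix a small $s>0$ for which this is below $D(0)$. The strict inequality persists for $c$ near $1/2$, which proves part 3.

For part 2, put $s=\theta^2\in[0,1]$. Inverting the $2\times2$ matrix in (3) gives
$$D(\theta)-(1-c)^2=\frac{s\{2c(2c-1)+(8c-5c^2-2)s-c^2s^2+c(2-c)s^3\}}{1+s+6s^2+s^3+s^4}.$$
For $1/2\le c<1$, the term in braces is at least $2(3c-1)(1-c)s+c(2-c)s^3$, which is positive for $s>0$. For $c<1/2$, part 1 shows that $0\notin\Theta_{\min}$. ∎

### Preliminaries for Theorems 2–4

Put $N=K+1$ and $L=N+q+1$, so that $L\le2N$ and $L\sim(1+\kappa)q$.

To cover Theorem 4 at the same time, we let $D=D(\cdot\,;g)$, where $g=g_q$ is any even continuous function with $\|g-f_\bullet\|_\infty\le1/q$. Then $1/C\le g\le C$ for large $q$. We set $\iota=1/q$. When $f_0\equiv1$ and $g=f_\bullet$, every step is also valid with $\iota=0$. All claims are proved along arbitrary sequences $(g_q,\theta_q)$, which gives uniformity.

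For $F\ge0$, let $T(F)$ be the $N\times N$ Toeplitz matrix of the form $R\mapsto\langle|R|^2F\rangle$ on complex polynomials of degree at most $K$. We use two results of Szegő (see Simon, 2005). First, $\log\det T(F)\ge N\langle\log F\rangle$. Second, $\log\det T(f_0)$ is bounded, because $\log f_0$ is Lipschitz with mean zero. The second result and monotonicity of the determinant give
$$N^{-1}\log\det T(g)\le-\epsilon+C\iota.\tag{9}$$
By Jackson's theorem and a rescaling, for large $k$ there is an even positive $f_{0,k}\in\mathcal T_k$ with $\langle\log f_{0,k}\rangle=0$ and $\|f_{0,k}-f_0\|_\infty\le C/k$. We take $f_{0,k}\equiv1$ if $f_0\equiv1$.

For $f=f_\theta$, let $\nu_1,\dots,\nu_N>0$ be the eigenvalues of $T(g)^{-1}T(f)$. Define
$$x_j=1-\frac1{\nu_j},\qquad \bar x=\frac1N\sum_jx_j,\qquad V=\frac1L\sum_j(x_j-\bar x)^2,\qquad \bar u=-\log(1-\bar x),$$
$$a=\frac{\#\{j:\nu_j\ge L\}}{L},\qquad \mathcal E=\frac1N\log\det T(f),\qquad Z=\langle(\log f-t)_+\rangle,$$
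where $t=C_0\log L$ is fixed in Lemma 4.

Consider any sequence with $D(\theta)\to0$. Lemma 1 with $\delta=1$, the bound $V\ge a(1-L^{-1}-\bar x)^2$, and Lemma 4(i) give, in turn,
$$\bar x^2+V\le3D(\theta),\qquad a\le\{1+o(1)\}V,\qquad Z\le\{1+o(1)\}\zeta qa^2.\tag{10}$$
We claim also that
$$\epsilon\le\bar u+Z+C(V\log q+\iota),\tag{11}$$
$$\mathcal E\le\bar u-\epsilon+C(V\log q+qa^2+\iota).\tag{12}$$

To prove these, put $t'=t+\log\|1/g\|_\infty$ and $\ell=N^{-1}\sum_j\min(\log\nu_j,t')$. If $|\bar x|\le1/4$, then for every $x<1$,
$$\min\{-\log(1-x),t'\}\le\bar u+\frac{x-\bar x}{1-\bar x}+C(x-\bar x)^2\log q.$$
This is Taylor's theorem for $x\le1/2$, and for $x>1/2$ the last term dominates. Averaging over the $x_j$ gives $\ell\le\bar u+CV\log q$.

The ordered eigenvalues of $T(g)^{-1}T\{\min(f,e^t)\}$ are at most the corresponding values of $\min(\nu_j,e^{t'})$. By (2), Szegő's inequality and (9),
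$$-Z=\langle\log\min(f,e^t)\rangle\le\ell-\epsilon+C\iota.$$
This proves (11).

At most $La$ of the $\log\nu_j$ exceed $t'$, and by Lemma 4(i) none exceeds $t'+Cqa$. Hence $N^{-1}\sum_j\log\nu_j\le\ell+Cqa^2$. Adding (9) proves (12).

### Proof of Theorem 2

Put $x_\epsilon=1-e^{-\epsilon}$ and $\epsilon'=\epsilon+\iota=O(q^{-1/3})$. Define $\theta^\circ$ by $f_{\theta^\circ}=f_{0,q}$. Then $D(\theta^\circ)\le\|1-g/f_{0,q}\|_2^2\le(x_\epsilon+C\iota)^2$.

Take any $\theta$ with $D(\theta)\le D(\theta^\circ)+\iota^2$. This includes every minimizer, and
$$D(\theta)\le x_\epsilon^2+C\epsilon'\iota.\tag{13}$$
By (10), $\bar x^2+V+a\le C\epsilon'^2$. Hence $\bar x^2qa^2\le Cq\epsilon'^4V$, where $q\epsilon'^4\to0$. For fixed $\delta\in(0,1]$, Lemma 1 and (12) now give
$$D(\theta)\ge\bar x^2-\frac8\delta\,\bar x^2(\bar u-\epsilon)_++\Big\{\frac1{1+\delta}-o(1)\Big\}V-C_\delta\epsilon'\iota.\tag{14}$$

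Suppose first that $\bar u\ge\epsilon$. For large $q$ we have $\bar u-\epsilon\le2(\bar x-x_\epsilon)$, and also $\bar x^2-x_\epsilon^2\ge\bar x(\bar x-x_\epsilon)$. Since $\bar x\to0$, the first two terms on the right of (14) sum to at least $x_\epsilon^2$.

Suppose instead that $\bar u<\epsilon$. The derivative of $(1-e^{-u})^2$ is at most $2u$ for $u\ge0$. Together with (11), this gives
$$x_\epsilon^2-\bar x^2\le\epsilon^2-\bar u_+^2\le\epsilon^2-(\epsilon-Z)_+^2+C\epsilon(V\log q+\iota).$$
For all $z\ge0$ we have $1-(1-z)_+^2\le(32z/27)^{1/2}$, because $\sqrt z(2-z)$ is largest at $z=2/3$. By (5), $(\epsilon_q^*)^3=27/(32\zeta q)$. Taking $z=Z/\epsilon$ and using (10),
$$\epsilon^2-(\epsilon-Z)_+^2\le(32\epsilon^3Z/27)^{1/2}\le\{1+o(1)\}(\epsilon/\epsilon_q^*)^{3/2}V.$$

In both cases, therefore,
$$D(\theta)\ge x_\epsilon^2+\Big\{\frac1{1+\delta}-(\epsilon/\epsilon_q^*)^{3/2}-o(1)\Big\}V-C_\delta\epsilon'\iota.$$
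Choose $\delta$ so that the term in braces is bounded below by a positive constant. Then (13) gives $V\le C\epsilon'\iota$.

If $\iota=0$, then $V=0$, so $T(f)$ is a multiple of the identity. Since $K\ge q$, this forces $f$ to be constant, and so $\theta=0$.

In general, $LV\to0$ and $\bar x\to0$, so $\max_j|\nu_j-1|\to0$. As $g\to f_0$ uniformly, $T(f)-T(f_0)\to0$ in operator norm. Its first column contains the Fourier coefficients of $f-f_0$ up to order $K\ge q$, so $\|f-f_0\|_2\to0$. Finally, $\theta(z)/\theta^0(z)$ is bounded and analytic in the disc and equals one at the origin. Hence
$$\|\theta/\theta^0-1\|_2^2=\langle f/f_0\rangle-1\to0.$$
Since $\theta^0(z)$ is bounded, Parseval's identity gives $\|\theta-\theta^0\|\to0$. ∎

### Proof of Theorem 3

Put $a_0=\{\epsilon/(\zeta q)\}^{1/2}$, and let $d_q=\sqrt\lambda\,a_0+(1-\lambda)^2\epsilon^2$ be the right side of (7). We have
$$\epsilon^2/a_0\to\Delta:=(27\tau^3/32)^{1/2}.$$
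Since $\lambda=1$ when $\tau=\infty$, the sequence $d_q$ is of exact order $a_0$ in every case. Lemma 5 with $\xi=\lambda\epsilon$ supplies $\theta^\circ$ with $D(\theta^\circ)\le\{1+o(1)\}d_q$.

Take any $\theta$ with $D(\theta)\le D(\theta^\circ)+q^{-2}$, so that $D(\theta)\le\{1+o(1)\}d_q$. By (10), $\bar x^2+V+a=O(a_0)$. Since $a_0/\epsilon=O(q^{-1/3})$, inequality (11) becomes
$$\bar u+Z\ge\{1-o(1)\}\epsilon.\tag{15}$$
We show that
$$a\sim\sqrt\lambda\,a_0,\qquad Z\sim\zeta qa^2,\qquad D(\theta)\sim d_q.\tag{16}$$

If $\tau=\infty$, then $\bar u=O(a_0^{1/2})=o(\epsilon)$, so $Z\ge\{1-o(1)\}\epsilon$. By (10), $a\ge\{1-o(1)\}a_0$. Lemma 1 with $\delta\downarrow0$ gives $D(\theta)\ge V\ge\{1-o(1)\}a$. Since $d_q=a_0$, (16) follows.

If $\tau<\infty$, then $\epsilon\to0$ and $qa^2=O(\epsilon)$, so $\mathcal E\to0$ by (12). Lemma 1 then gives $D(\theta)\ge\{1-o(1)\}(\bar u^2+a)$. Let $(z,s)$ be a limit point of the bounded sequence $(Z/\epsilon,a/a_0)$. By (10) and (15),
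$$\sqrt z+\Delta(1-z)_+^2\le s+\Delta(1-z)_+^2\le\sqrt\lambda+\Delta(1-\lambda)^2.$$
Denote the left side by $\Phi(z)$. Its stationary points in $(0,1)$ are the two solutions of (6), and only the larger is a local minimum. Also $\Phi$ increases on $[1,\infty)$, and $\Phi(2/3)<\Phi(0)$ because $\tau>1$. Thus $\lambda$ is the unique minimizer of $\Phi$ on $[0,\infty)$. It follows that $z=\lambda$ and $s=\sqrt\lambda$, which gives (16).

This proves (7). Since $qa\ge q^{1/3}/C$, Lemma 4(ii) applies. Substituting $a\sim\{\lambda\epsilon/(\zeta q)\}^{1/2}$ in its conclusion gives (8). ∎

### Proof of Theorem 4

Define
$$g=f_\bullet+\sum_{|k|\le K}\big(\hat\gamma_{|k|}-\langle f_\bullet\cos k\omega\rangle\big)e^{ik\omega}.$$
Then $s_g=S_n$, and the posterior density is proportional to $\{\det\Sigma(\theta)\}^{-1/2}\exp\{-nD(\theta;g)/4\}$. Each $\hat\gamma_k$ has bias $O(q/n)$, so
$$\mathbb E\|g-f_\bullet\|_\infty\le C(qn^{-1/2}+q^2/n)=o(1/q).$$
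We may therefore work on the event $\|g-f_\bullet\|_\infty\le1/q$.

Let $\theta^\circ$ be the comparison point in the proof of Theorem 2 or 3, as appropriate. Those proofs apply uniformly on $\{D\le D(\theta^\circ)+q^{-2}\}$. It suffices to show that this set has posterior probability tending to one.

In both cases $f_{\theta^\circ}\ge1/C$, so $|\theta^\circ(z)|\ge1/C$ on the closed disc by the minimum modulus principle. The cube $\{\|\theta-\theta^\circ\|_\infty\le q^{-4}\}$ therefore lies in $\Theta_q$, and on it $f_\theta/f_{\theta^\circ}=1+O(q^{-3})$ uniformly. By (3),
$$D(\theta)^{1/2}=\sup_{h\in\mathcal T_K\setminus\{0\}}\frac{\langle h(f_\theta-g)\rangle}{\|hf_\theta\|_2},\tag{17}$$
so $D\le D(\theta^\circ)+Cq^{-3}$ on the cube. Since $\Theta_q\subset[-2^q,2^q]^q$, the cube has prior mass at least $e^{-Cq^2}$.

For $\theta\in\Theta_q$ we have $f_\theta\le4^q$. For $h\in\mathcal T_K$, Jensen's inequality, (2) and factorization of $h$ into at most $2K$ linear factors give
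$$\langle h^2f_\theta^2\rangle\ge\exp\langle\log h^2\rangle\ge16^{-K}\|h\|_\infty^2.$$
Thus the eigenvalues of $\Sigma(\theta)$ lie in $[e^{-Cq},e^{Cq}]$, and $|\log\det\Sigma(\theta)|\le Cq^2$. Consequently,
$$\Pi\{D>D(\theta^\circ)+q^{-2}\mid S_n\}\le\exp(Cq^2-nq^{-2}/8)\to0.\qquad∎$$

## Appendix B. Key lemmas

We keep the notation of the preliminaries in Appendix A. For a subset $A$ of the circle, $|A|=\langle1_A\rangle$.

**Lemma 1.** *For $\theta\in\Theta_q$ and $\delta\in(0,1]$, we have $\mathcal E\ge0$ and*
$$D(\theta)\ge\frac{\bar x^2}{1+2\delta^{-1}\min(4\mathcal E,1)}+\frac V{1+\delta}.$$

*Proof.* Choose polynomials $\varphi_1,\dots,\varphi_N$ of degree at most $K$ that are orthonormal for the weight $f$ and satisfy $\langle|\varphi_j|^2g\rangle=1/\nu_j$. Put $p_j=|\varphi_j|^2f$ and $\rho=N^{-1}\sum_jp_j$.

The polynomials $\theta(z)\varphi_j(z)$ are orthonormal for Lebesgue measure and have degree less than $N+q$. Bessel's inequality gives $\sum_jp_j\le N+q\le L$. Hence $0\le\rho\le2$ and $\langle\rho\rangle=1$.

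The function $\rho$ does not depend on the choice of orthonormal basis, so we may compute it from the Szegő polynomials of $f$. Their zeros lie in the unit disc, and their leading coefficients $k_j$ satisfy $\prod_jk_j^{-2}=\det T(f)$. Concavity of the logarithm, Jensen's formula and (2) give
$$\langle\log\rho\rangle\ge N^{-1}\sum_j\log k_j^2=-\mathcal E.$$
Since $s-1-\log s\ge(s-1)^2/4$ on $(0,2]$, we obtain $\langle(\rho-1)^2\rangle\le\min(4\mathcal E,1)$.

In (3), take $h=N^{-1}\sum_j(s+c_j)|\varphi_j|^2$ with real $s,c_j$ and $\sum_jc_j=0$. Then
$$\langle h(f-g)\rangle=s\bar x+N^{-1}\sum_jc_j(x_j-\bar x).$$
Also $hf=s+s(\rho-1)+Y$, where $Y=N^{-1}\sum_jc_jp_j$ has mean zero. By Cauchy–Schwarz, $Y^2\le LN^{-2}\sum_jc_j^2p_j$. Therefore
$$\langle h^2f^2\rangle\le s^2\{1+2\delta^{-1}\min(4\mathcal E,1)\}+(1+\delta)LN^{-2}\sum_jc_j^2.$$
Take $c_j=N(x_j-\bar x)/\{(1+\delta)L\}$ and optimize over $s$. ∎

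### Potential theory

Let $\Lambda$ be the half-Laplacian, which multiplies each Fourier mode by the absolute value of its frequency, on the circle or on the line. It commutes with periodization. On the line, off the support of $\chi$,
$$\Lambda\chi(x)=-\frac1\pi\int\frac{\chi(x')}{(x-x')^2}\,dx'.\tag{18}$$
Let $P_y=e^{-y\Lambda}$ be the Poisson semigroup on the circle. If $\Lambda v$ is bounded, then $v$ is continuous and
$$v-P_yv=\int_0^yP_s\Lambda v\,ds.\tag{19}$$
We use the following four facts.

**(F1)** Such a $v$ cannot attain its global maximum in an open set on which $\Lambda v\le-1$ almost everywhere. At such a point, (19) would be negative for small $y$.

**(F2)** If $F\in\mathcal T_k$ is positive, then $\Lambda\log F\le k$. Indeed, $F$ is a constant times a product of $k$ factors $|1-z_je^{i\omega}|^2$ with $|z_j|<1$, and each factor contributes one minus a Poisson kernel.

**(F3)** If $F\in\mathcal T_k$ is nonnegative and $|\{F>1\}|\le s\le1/2$, then
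$$\log\max F\le2k\operatorname{arcosh}\sec(\pi s/2)=\{1+O(s^2)\}\pi ks.$$
This is the sharp Remez inequality of Tikhonov and Yuditskii (2020, Theorem 1.2), applied to a Fejér–Riesz factor of $F$.

**(F4)** For bounded $\chi,w\ge0$ on the circle, with symmetric decreasing rearrangements $\chi^*,w^*$, we have $\langle\chi P_yw\rangle\le\langle\chi^*P_yw^*\rangle$ (Baernstein and Taylor, 1976). Also, $w=w^*\circ S$ almost everywhere for some measure-preserving map $S$ (Ryff, 1970).

On the line, put $B_r(x)=(r^2-x^2)_+^{1/2}$ and let $U_k$ be the Chebyshev polynomials of the second kind. The classical identities
$$\Lambda B_r(x)=1-\frac{|x|\,1_{\{|x|>r\}}}{\sqrt{x^2-r^2}},\qquad \Lambda\{B_rU_k(\cdot/r)\}=(k+1)U_k(\cdot/r)\ \text{ on }(-r,r)\tag{20}$$
follow by scaling from the fact that $B_1U_k$ has harmonic extension $-\operatorname{Im}(z-\sqrt{z^2-1})^{k+1}$. This formula also shows that $\Lambda\{B_rU_k(\cdot/r)\}$ is integrable.

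**Lemma 2 (Extremal profile).** *For $0<p\le1/2$, put $\psi_p=\pi p/2$, $\beta=\sec\psi_p$ and*
$$W_p(x)=\frac2\pi\int_1^\beta\frac{B_r(x)}{r\sqrt{r^2-1}}\,dr.$$
*Then $\Lambda W_p=p$ on $|x|<1$, $\Lambda W_p=p-1$ on $1<|x|<\beta$, and $p-1\le\Lambda W_p\le0$ on $|x|>\beta$. Moreover,*
$$\int W_p=\tan\psi_p,\qquad W_p(0)=\frac2\pi\operatorname{arsinh}(\tan\psi_p),$$
*and $W_p(x)\ge(\beta-|x|)^{3/2}/C$ for $1\le|x|\le\beta$.*

*Proof.* The mixing measure has mass $(2/\pi)\arccos(1/\beta)=p$. For $x>1$, the substitution $s=r^2$ gives
$$\frac2\pi\int_1^x\frac{x\,dr}{r\sqrt{(r^2-1)(x^2-r^2)}}=\frac x\pi\int_1^{x^2}\frac{ds}{s\sqrt{(s-1)(x^2-s)}}=1.$$
With (20), this gives $\Lambda W_p$ on $|x|\le\beta$. Beyond $\beta$, each $\Lambda B_r$ is negative and increasing in $|x|$, which gives the stated bounds. The other claims follow by direct integration, using $\int B_r=\pi r^2/2$, $B_r(0)=r$, and $B_r(x)\ge(r-|x|)_+^{1/2}$ for $r\ge1$. ∎

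The next lemma is a form of the standard discretization of a logarithmic potential (Saff and Totik, 1997).

**Lemma 3.** *Suppose that $\Lambda v=\mu-k$ on the circle, where $k$ is a positive integer and $0\le\mu\le C_1L$. For $s\in(0,1)$ and $1\le j\le k$, let $\omega_j$ be the least solution of $(2\pi)^{-1}\int_0^{\omega_j}\mu=j-1+s$. Define*
$$R(z)=e^{-\langle v\rangle/2}\prod_l(1-e^{-1/L-i\omega_l}z),\qquad R_j(z)=e^{-\langle v\rangle/2}\prod_{l\ne j}(1-e^{-i\omega_l}z).$$
*Then, on the circle and with $C$ depending only on $C_1$,*
$$L^{-C}\le|R|^2e^v\le L^C,\qquad |R_j|^2e^v\le L^C,\qquad |R_j(e^{i\omega_j})|^2e^{v(\omega_j)}\ge L^{-C}.$$

*Proof.* The function $\Gamma(\omega)=\log|1-e^{-1/L+i\omega}|^2$ has mean zero, Fourier coefficients $-e^{-|l|/L}/|l|$ for $l\ne0$, and total variation $O(\log L)$. By (19),
$$\langle\Gamma(\omega-\cdot)\mu\rangle=\langle v\rangle-P_{1/L}v(\omega)=\langle v\rangle-v(\omega)+O(1).$$
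The measures $\sum_j\delta_{\omega_j}$ and $\mu\,d\omega/(2\pi)$ have equal mass, and their distribution functions differ by at most one. Integration by parts gives the bounds on $R$.

Next,
$$e^{\Gamma(\omega)}=e^{-1/L}\big[|1-e^{i\omega}|^2+4\sinh^2\{1/(2L)\}\big].$$
Since $k\le C_1L$, this gives $|R_j|^2\le CL^2|R|^2$. The nodes are separated by at least $2\pi/(C_1L)$, so at $\omega_j$ the same identity gives $|R|^2\le C|R_j|^2\prod_{l\ge1}(1+C/l^2)^2\le C|R_j|^2$. ∎

### A Remez inequality for Toeplitz matrices

Fact (F3) controls a polynomial through the measure of the set on which it is large. The criterion $D$ does not detect all of that set, so we need control through the eigenvalue count instead. The proof combines an equilibrium problem with a symmetrization argument in the tradition of Talenti (1976).

**Lemma 4.** *There is a constant $C_0\ge2$ such that, with $t=C_0\log L$, the following hold along every sequence with $a\to0$.*

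*(i) $Z\le\{1+o(1)\}\zeta qa^2$ and $\max\log f\le t+Cqa$.*

*(ii) If also $Z\sim\zeta qa^2$ and $qa/\log q\to\infty$, then*
$$\log\langle f\rangle\sim\pi qa\,\frac{\operatorname{arsinh}(\tan\psi)}{\psi},\qquad \frac{|\langle f\cos\omega\rangle|}{\langle f\rangle}\to1.$$

*Proof.* **Step 1: an equilibrium measure.** Let $u=\log(1+2e^{-t}f)$, so that $\Lambda u\le q$ by (F2). Minimize the continuous convex functional
$$\frac12\sum_{l\ne0}\frac{|\hat\mu_l|^2}{|l|}-\langle u\mu\rangle$$
over the weakly compact set $\{0\le\mu\le L,\ \langle\mu\rangle=N\}\subset L^2$, where the $\hat\mu_l$ are Fourier coefficients.

By the first-order condition, the additive constant in the solution of $\Lambda v=\mu-N$ can be chosen so that $\mu=L$ almost everywhere on $\{v<u\}$ and $\mu=0$ almost everywhere on $\{v>u\}$. On the first of these sets, $\Lambda(u-v)\le q-(L-N)=-1$. That set is therefore empty by (F1), and $v\ge u\ge0$.

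Put $\Omega=\{v>\log2\}$ and $w=(v-\log2)_+$. Then $w\ge(\log f-t)_+$.

**Step 2: counting eigenvalues.** We show that $\langle\mu1_\Omega\rangle\le La$. Apply Lemma 3 with $k=N$. Averaged over $s$, the number of nodes in $\Omega\cap\{v=u\}$ equals $\langle\mu1_\Omega\rangle$. Choose $s$ so that the index set $J$ of these nodes has at least this size. At each such node, $2e^{-t}f=e^v-1\ge e^v/2$.

The $R_j$ are linearly independent and have degree $K$. Let $\tilde R=\sum_{j\in J}c_jR_j$ with $\max_j|c_j|=1$. Since $v\ge0$, we have $\langle|\tilde R|^2g\rangle\le L^C$. The polynomial $\theta(z)\tilde R(z)$ has fewer than $L$ coefficients. Evaluating it at a node with $|c_j|=1$ gives
$$\langle|\tilde R|^2f\rangle\ge L^{-1}\max(|\tilde R|^2f)\ge L^{-C}e^t.$$
These constants do not depend on $t$. For $C_0$ large, the ratio of the two forms is thus at least $L$ on a space of dimension $\#J$. The min-max principle gives $\#J\le La$.

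**Step 3: the size of $\Omega$.** We have $w\ge v-\log2$, with equality on $\Omega$. Hence $w-P_yw\le v-P_yv$ on $\Omega$. For every bounded $\tilde\chi\ge0$ that vanishes off $\Omega$, (19) then gives
$$\limsup_{y\downarrow0}y^{-1}\langle\tilde\chi(w-P_yw)\rangle\le\langle\tilde\chi(\mu-N)\rangle.\tag{21}$$
For $\tilde\chi=1_\Omega$ the left side is nonnegative, so $|\Omega|\le La/N\le2a$. Since $f\le e^t$ off $\Omega$, (F3) gives the second claim in (i). If $a=0$, then $\Omega$ is empty and $Z=0$. Assume from now on that $a>0$.

**Step 4: symmetrization.** Put $\alpha=\pi a$ and $r=|\Omega|/a\le2$. We may assume $r>0$. Let $X(x)=w^*(\alpha x)/(L\alpha)$ on $(-r,r)$, extended by zero to the line. Put $\sigma=1_{[-1,1]}-N/L$.

Call $\chi$ admissible if it is $B_r$ times an even polynomial and is nonnegative and nonincreasing in $|x|$. We claim that every admissible $\chi$ satisfies
$$\int X\Lambda\chi\le\int\chi\sigma+C\alpha^2\int X\int\chi.\tag{22}$$

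Write $\chi_\alpha=\chi(\cdot/\alpha)$ on $[-\pi,\pi]$, and take $\tilde\chi=\chi_\alpha\circ S$ in (21), with $S$ as in (F4). Then $\langle\tilde\chi w\rangle=\langle\chi_\alpha w^*\rangle$ and $\langle\tilde\chi P_yw\rangle\le\langle\chi_\alpha P_yw^*\rangle$. Since $\Lambda\chi_\alpha$ is integrable, the left side of (21) is at least $\langle w^*\Lambda\chi_\alpha\rangle$. By periodization and (18),
$$\langle w^*\Lambda\chi_\alpha\rangle=\frac{L\alpha}{2\pi}\Big\{\int X\Lambda\chi+O\Big(\alpha^2\int X\int\chi\Big)\Big\}.$$
The function $\mu1_\Omega$ is at most $L$ and has mean at most $La$. Therefore $\langle\tilde\chi\mu\rangle\le L\langle\chi_\alpha1_{[-\alpha,\alpha]}\rangle$, and the right side of (21) is at most $(L\alpha/2\pi)\int\chi\sigma$. This proves (22).

Now take $\chi=B_r$ and put $p=1/(1+\kappa)$, so that $N/L\to1-p$ and $\psi=\psi_p$. By (20) and (22),
$$\int X\le\Psi(r)+o(1),\qquad \Psi(r)=\int_{-1}^1B_r-(1-p)\frac{\pi r^2}2.\tag{23}$$
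We have $\Psi'(r)=r\{2\arcsin\min(1,1/r)-(1-p)\pi\}$. Thus $\Psi$ has its unique maximum at $\beta=\sec\psi$, and $\Psi(\beta)=\tan\psi$. Consequently,
$$Z\le\langle w\rangle=\frac{L\alpha^2}{2\pi}\int X\le\{1+o(1)\}\frac\pi2La^2\tan\psi=\{1+o(1)\}\zeta qa^2.$$
This completes the proof of (i).

**Step 5: the height of the peak.** Under the hypotheses of (ii), the last display and (23) force $\int X\to\Psi(\beta)$ and $r\to\beta$. Write $W=W_p$. By Lemma 2, $\sigma\to\Lambda W$ on $(-\beta,\beta)$.

Fix an even $k$. Since $U_k'(x)/x$ is a polynomial, both functions $B_r\{1\pm sU_k(\cdot/r)\}$ are admissible for some $s>0$ depending only on $k$. Apply (22) to both. The terms not involving $s$ cancel in the limit, so
$$(k+1)\int XU_k(\cdot/r)\to\int B_\beta U_k(\cdot/\beta)\,\Lambda W=(k+1)\int WU_k(\cdot/\beta).$$
The equality uses (20) and the symmetry of $\Lambda$.

Odd moments vanish, so every moment of $X$ converges to that of $W$. The supports are bounded, and hence $X\,dx\to W\,dx$ weakly. As $X$ is monotone on each half-line and $W$ is continuous, $X(x)\to W(x)$ for every $x\ne0$.

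Let $H=\max\log f$. On $\{v>u\}$ we have $\Lambda v=-N$, so $\max v=\max u$ by (F1). Since $\max w\to\infty$, it follows that $H=t+\max w+O(1)$. For fixed small $x>0$, the set $\{\log f>t+L\alpha X(x)\}$ has measure at most $ax$. Using (F3) for the upper bound,
$$t+L\alpha X(x)-C\le H\le t+L\alpha X(x)+Cqax.$$
Now $t=o(qa)$. Letting $q\to\infty$ and then $x\downarrow0$ gives
$$H\sim L\alpha W(0)\sim\pi qa\,\frac{\operatorname{arsinh}(\tan\psi)}{\psi}.\tag{24}$$
The first claim in (ii) follows from $e^H/(q+1)\le\langle f\rangle\le e^H$.

**Step 6: the location of the peak.** Fix a small $\delta>0$. Let $\omega_1$ maximize $f$, and let $\omega_2$ be any point at circular distance at least $2\delta$ from $\omega_1$. With $k=\lceil q\sqrt a\rceil=o(q)$, put
$$F_j(\omega)=e^{-t}f(\omega)\cos^{2k}\{(\omega-\omega_j)/2\}\qquad(j=1,2).$$
By (i), $e^{-t}f\le e^{Cqa}$, and $qa=o(k)$. For large $q$, therefore, $F_j$ can exceed one only at points of $\Omega$ at distance less than $\delta$ from $\omega_j$. These two sets are disjoint. Applying (F3) to each $F_j$ and adding,
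$$H+\log f(\omega_2)\le2t+\{1+o(1)\}\pi q|\Omega|.$$
Here $|\Omega|\sim a\sec\psi\le\sqrt2\,a$. Also $H\ge\{1-o(1)\}\pi qa$ by (24), because $\operatorname{arsinh}(\tan\psi)\ge\psi$. Hence $\log f(\omega_2)\le H/2$ for large $q$, uniformly in $\omega_2$.

The proportion of the mass of $f$ at distance at least $2\delta$ from $\omega_1$ is thus at most $(q+1)e^{-H/2}\to0$. Since $f$ is even, $-\omega_1$ is also a maximizer, so $\omega_1$ lies within $\delta$ of $0$ or $\pi$. As $\delta$ is arbitrary, $|\langle f\cos\omega\rangle|/\langle f\rangle\to1$. ∎

### A matching construction

**Lemma 5.** *Let $q^{-1/2}\le\xi\le\epsilon$ and $a_\xi=\{\xi/(\zeta q)\}^{1/2}$. For large $q$ there is $\theta^\circ\in\Theta_q$ with $f_{\theta^\circ}\ge1/C$ and*
$$D(\theta^\circ)\le\{1+o(1)\}\{a_\xi+(\epsilon-\xi)^2\}.$$

*Proof.* Note that $q^{-3/4}/C\le a_\xi\le Cq^{-1/2}$.

**Step 1: the profile.** Let $q_0=\lceil q^{4/5}\rceil$ and $p=(q-2q_0)/L\to1/(1+\kappa)$. Take $W_p$ and $\beta$ from Lemma 2. On $[-\pi,\pi]$, set $G(\omega)=L\alpha W_p(\omega/\alpha)$, with $\alpha$ chosen so that $\langle G\rangle=\xi$. Then $\alpha\sim\pi a_\xi$.

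By (18), periodization adds to $\Lambda G$ a nonpositive term of size $O(L\alpha^2)$. Hence $-CL\le\Lambda G\le q-2q_0$ almost everywhere, and
$$\Lambda G\le-K-1\quad\text{on }A_0=\{\alpha<|\omega|<\beta\alpha\}.\tag{25}$$

Let $A$ consist of the points of $A_0$ at distance at least $\alpha/\log q$ from its boundary. Lemma 2 gives $G\ge q\alpha(\log q)^{-3/2}/C\ge\log^2q$ on $A$.

Choose a smooth even $\chi$ with $1_A\le\chi\le1_{A_0}$ and $\|\chi''\|_\infty\le C\alpha^{-2}\log^2q$. The singular integral formula for $\Lambda$ gives $\|\Lambda\chi\|_\infty\le C\alpha^{-1}\log q$. Thus $G_1=G-\chi\log^2q$ satisfies $-CL\le\Lambda G_1\le q-q_0$ for large $q$.

**Step 2: the spectral density.** Apply Lemma 3 with $v=-G_1$ and $k=q-q_0$. Taking the even part of $|R|^2$ and rescaling gives an even $F\in\mathcal T_{q-q_0}$ with
$$L^{-C}e^{G_1}\le F\le L^{-1}e^{G_1}.$$
On $|\omega|\ge\beta\alpha$ we have $0\le\log(1+F)\le1/L$. Elsewhere $\log(1+F)=G+O(\log^2q)$. Therefore $\xi'=\langle\log(1+F)\rangle=\xi+O(a_\xi\log^2q)$. Define
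$$f=e^{-\xi'}f_{0,q_0}(1+F).$$
This is an even trigonometric polynomial of degree at most $q$, with $f\ge1/C$ and $\langle\log f\rangle=0$. Hence $f=f_{\theta^\circ}$ for some $\theta^\circ\in\Theta_q$.

The residual $\phi=1-g/f$ satisfies $|\phi|\le1$ everywhere. On $|\omega|\ge\beta\alpha$ it satisfies $|\phi|\le\epsilon-\xi+O(a_\xi\log^2q)$. The set $\{|\omega|<\beta\alpha\}\setminus A$ has measure $\{1+o(1)\}a_\xi$, and $a_\xi\log^2q=o(a_\xi^{1/2})$. It follows that
$$\|\phi1_{A^c}\|_2^2\le\{1+o(1)\}\{a_\xi+(\epsilon-\xi)^2\}.\tag{26}$$

**Step 3: the set $A$ does not contribute.** Let $h\in\mathcal T_K$ with $\|hf\|_2=1$. Then $\|hf\|_\infty\le(2L)^{1/2}$. Off $A_0$ we have $f\ge L^{-C}e^G$, and hence $|h|e^G\le L^C$ there.

For $s>0$, (F2) and (25) give $\Lambda\{\tfrac12\log(h^2+s)+G\}\le-1$ on $A_0$. By (F1), this function attains its maximum off $A_0$. Letting $s\downarrow0$ shows that $|h|e^G\le L^C$ on the whole circle. On $A$, therefore,
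$$|h|f\le L^C\big(e^{-G}+e^{-\log^2q}\big)\le1/q$$
for large $q$.

Thus $\langle h(f-g)\rangle=\langle\phi hf\rangle\le\|\phi1_{A^c}\|_2+1/q$. The result follows from (17) and (26). ∎
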